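\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Fractional Brownian Motion and the Breakpoints of One-Dimensional ReLU DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the breakpoints of a random one-dimensional ReLU network (He scaling, Gaussian biases) are shared among its neurons. Kogan, Jananthan and Kepner found that a neuron creates one breakpoint on average. We show that this cannot be improved to a statement about typical neurons, and we determine what holds instead. At width $n$, a standardized pre-activation in layer $\ell$ is uniformly close to a Gaussian constant plus a time-changed fractional Brownian motion of Hurst index $2/3$. For $1\ll\ell\ll2^n$, the neuron creates any breakpoint with probability of order $\min(\ell,n)^{-1/3}$, and we identify the constant. For $\ell\ll n$, its number of breakpoints, conditioned to be positive and divided by $\ell^{1/3}$, converges in law to a local time of that process. As a consequence, a network with $N$ neurons in $1\ll L\ll 2^n/n$ layers can be pruned and linearized without error down to order $N\min(L,n)^{-1/3}$ ReLUs, and no further.
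\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activations and one input computes a piecewise-linear function, and each of its breakpoints is created by a neuron whose pre-activation changes sign. Hanin and Rolnick bounded the expected density of breakpoints at initialization by a multiple of the number of neurons \cite{HR}. Kogan, Jananthan and Kepner found the constant \cite{KJK}: at infinite width, every neuron of every layer creates one breakpoint on the real line in expectation. They also proposed judging sparsity by what a network does with its linear regions.

This suggests that all neurons do a similar share of the work. If so, little could be pruned without error. A neuron that never changes sign, on the other hand, can be deleted or made linear at no cost \cite{KSR}.

Prior work does not decide between these possibilities. \"Ozkan and Hirsch derived the intensity of \cite{KJK} from finite networks and extended it to higher input dimension \cite{OH}. Their asymptotics concern means at fixed depth. Probabilities of inactive neurons have been computed in the first layers \cite{St,SK}, and there are bounds on the probability that a whole network dies \cite{RR}. Without biases, the angle between two inputs decays like $1/\ell$ \cite{HDR,MP}. Fractional Brownian motion has appeared in residual networks whose weights are given long memory across layers \cite{MFBV,BNP}. Here all weights are independent, and the process is indexed by the input.

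The aim of this paper is to find the distribution behind the mean of \cite{KJK}. Almost every deep neuron creates no breakpoint, and the mean is carried by rare neurons that create many. We work at finite width and let depth and width grow together. The mechanism is a balance: each ReLU layer pulls normalized representations together, while each bias pushes apart representations of different norms.

\S\ref{sec:background} fixes the model and notation. \S\ref{sec:sparsity} relates sign changes to exact pruning. \S\ref{sec:results} states the main results, and \S\ref{sec:proof} proves them.

\section{Background}\label{sec:background}

Let $h(t):=\max(t,0)$, applied coordinatewise, and let $|\cdot|$ be the Euclidean norm. The letters $c,C$ denote positive constants that may change between lines. For a real function $f$, let $\osc f:=\sup f-\inf f$.

\begin{definition}
The network $\Phi\colon\R\to\R$ has topology $T=(1,n,\dots,n,1)$, with $L$ hidden layers and $N:=nL$ hidden neurons. Its parameters are independent centered Gaussians. Weights have variance $2/\text{fan-in}$, and biases have variance $\sigma_b^2>0$.
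\end{definition}

This is the model of \cite{KJK} with equal widths. We absorb the bias into an extra coordinate, with basis vector $e\in\R^{n+1}$. Let $G_1,G_2,\dots$ be independent $n\times(n+1)$ standard Gaussian matrices, and put
\[
F_j(y):=\big(\sqrt{2/n}\,h(G_jy),\ \ip ye\big),\qquad
y_1(x):=(\sqrt2x/\sigma_b,0,\dots,0,1),\qquad y_{j+1}:=F_j(y_j).
\]
The pre-activations of layer $j$ are then $\sigma_bG_jy_j(x)$. Let $\F_j:=\sigma(G_1,\dots,G_{j-1})$ and
\[
S_j:=|y_j|^2,\qquad u_j:=y_j/|y_j|,\qquad a_j:=\ip{u_j}e=S_j^{-1/2}.
\]
We call $a_j(x)\in(0,1]$ the \emph{height} of $x$. By homogeneity, $u_{j+1}=F_j(u_j)/|F_j(u_j)|$ and
\begin{equation}\label{eq:S}
S_{j+1}(x)=M_j(x)S_j(x)+1,\qquad M_j(x):=\tfrac2n|h(G_ju_j(x))|^2.
\end{equation}
Given $\F_j$, the variable $M_j(x)$ always has the law of $M:=\frac2n\sum_{i\le n}h(g_i)^2$, where the $g_i$ are independent standard Gaussians.

\begin{definition}
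Let $g$ be the first row of $G_\ell$. The \emph{standardized pre-activation} of the corresponding neuron is $X_\ell(x):=\ip g{u_\ell(x)}$. Its number of sign changes on $\R$, which is the number of breakpoints the neuron creates, is $Z_\ell$.
\end{definition}

In the notation of \cite{KJK}, $Z_\ell=N_0^{(\ell)}([-\infty,\infty])$.

Throughout, $B$ is fractional Brownian motion of Hurst index $2/3$: the continuous centered Gaussian process with $B(0)=0$ and $\E(B(s)-B(t))^2=|s-t|^{4/3}$. Unlabeled extrema of $B$ are over $[0,1]$. Put
\[
c_0:=(3\pi/2)^{1/3},\qquad \kappa:=c_0\sqrt{2/\pi}\;\E\max B,\qquad
A_\alpha:=\int_0^\alpha \exp\big(\sqrt5\,W_t-\tfrac52t\big)\,dt,
\]
where $W$ is standard Brownian motion. Sudakov--Fernique comparison with a random linear function and with $W$ gives $0.53<\kappa<1.07$.

Besides standard inequalities and the Kac--Rice formulas \cite{AW}, we use three known facts.
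\begin{enumerate}[(F1)]
\item \cite{CS,HV} If $u,v$ are unit vectors at angle $\theta\in(0,\pi)$ and $g$ is standard Gaussian, then
\[
2\,\E\big[gg^{\top}\mathbf 1\{\ip gu>0,\ip gv>0\}\big]=(1-\theta/\pi)I+(\sin\theta/\pi)\,Q,
\]
where $Q$ exchanges $u$ and $v$ and vanishes on their orthogonal complement.
\item \cite{Du} $2/(5A_\infty)$ is exponentially distributed with mean one.
\item \cite{GH} Almost surely, the image of Lebesgue measure on $[0,1]$ under $B$ is absolutely continuous.
\end{enumerate}
By (F3), the image of Lebesgue measure on $(-\pi/2,\pi/2)$ under $\omega\mapsto B(\cos\omega)$ has a density. We denote this \emph{local time} by $\Lambda$.

\section{Sparsity}\label{sec:sparsity}

The sparsity notion of \cite{KJK} compares the regions that a network uses with the regions that its target needs. We make the same comparison for ReLUs, with the network itself as the target and with no error allowed.

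\begin{definition}
A \emph{reduction} of $\Phi$ is obtained by setting some weights and biases to zero and replacing some ReLUs by the identity. It is \emph{exact} if it computes $\Phi$ on all of $\R$. A hidden neuron is \emph{unstable} if its pre-activation changes sign, and $U(T)$ is the number of unstable neurons.
\end{definition}

A stable neuron is either never negative, and can be linearized, or never positive, and can be disconnected and then linearized \cite{KSR}. Hence $U(T)$ ReLUs suffice. The matching lower bound is proved in Appendix~\ref{app:reduction}.

\begin{proposition}\label{prop:reduction}
With probability at least $1-(2n+1)L2^{-n}$, every exact reduction keeps the ReLU of every unstable neuron. On this event, the least number of ReLUs in an exact reduction is $U(T)$.
\end{proposition}

\section{Breakpoints}\label{sec:results}

Put $\lambda:=\min(\ell,n)$. The first result describes an entire pre-activation and assumes no relation between depth and width.

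\begin{theorem}\label{thm:fbm}
Let $\xi:=X_\ell(0)$. On an extension of the probability space there is a copy of $B$ such that $B$, $\xi$ and $\F_\ell$ are independent and, with probability at least $1-C/\lambda$,
\[
\sup_{x\in\R}\Big|X_\ell(x)-\xi-c_0\big(B(a_\ell(x))-B(a_\ell(0))\big)\Big|\le\lambda^{-1/3-1/300}.
\]
The constant $C$ is absolute.
\end{theorem}

For $\ell\ll2^n$ the heights fill an interval of length of order $\lambda^{-1/2}$, so the fractional term has size $\lambda^{-1/3}$. A sign change requires the standard Gaussian $\xi$ to be this small.

\begin{theorem}\label{thm:prob}
Let $\ell,n\to\infty$ with $\ell=o(2^n)$ and $\ell/n\to\alpha\in[0,\infty]$. Then $\E Z_\ell\to1$, but
\[
\Pr(Z_\ell>0)\sim
\begin{cases}
\kappa\,\ell^{-1/3}, & \alpha=0,\\
\kappa\,\E[A_\alpha^{-1/3}]\,n^{-1/3}, & 0<\alpha<\infty,\\
\kappa\,\Gamma(4/3)\,(5/2)^{1/3}\,n^{-1/3}, & \alpha=\infty.
\end{cases}
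\]
In particular, $\Var Z_\ell\ge c\lambda^{1/3}$ eventually.
\end{theorem}

The range of depths is nearly optimal: by Lemma~\ref{lem:length}, $\Pr(Z_\ell>0)=O(1/n)$ once $\ell\ge2^n\log n$.

\begin{corollary}\label{cor:U}
Let $L,n\to\infty$ with $L=o(2^n)$. The ratio $U(T)/(N\min(L,n)^{-1/3})$ and its reciprocal are bounded in probability. The ratio converges in probability to $\frac32\kappa$ if $L/n\to0$, and to $\kappa\,\Gamma(4/3)(5/2)^{1/3}$ if $L/n\to\infty$.
\end{corollary}

The last result gives the law of $Z_\ell$ for the rare unstable neurons. It includes the order of limits in which the width tends to infinity first, as in \cite{KJK}.

\begin{theorem}\label{thm:law}
Let $\ell\to\infty$ with $\ell=o(n)$. For every bounded continuous $f$,
\[
\E\big[f(\ell^{-1/3}Z_\ell)\mid Z_\ell>0\big]\longrightarrow
\frac{\E\int_{\min B}^{\max B}f\big(c_0^{-1}\sqrt{2/\pi}\,\Lambda(v)\big)\,dv}{\E[\max B-\min B]}.
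\]
\end{theorem}

Since $\int\Lambda=\pi$, the limit law has mean $1/\kappa$. Thus neurons with order $\ell^{1/3}$ breakpoints account for the whole mean found in \cite{KJK}.

\section{Proof of Main Results}\label{sec:proof}

We first bound the length of the curve $u_j$, which lets us replace $\R$ by polynomially many inputs at any depth. We then show that the distance between two points of the curve relaxes to $c_0$ times the $2/3$ power of their difference in height (Proposition~\ref{prop:pair}). This is the canonical metric of $c_0B$, and Theorem~\ref{thm:fbm} follows by coupling. Finding the range of the heights gives Theorem~\ref{thm:prob}. A second moment calculation gives Theorem~\ref{thm:law}.

\subsection{Lengths and norms}

The next lemma combines the integral geometry of \cite{EK} with the sign-flip symmetry used in \cite{HN}. Its conditional formula is equivalent to the one in \cite{OH}.

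\begin{lemma}\label{lem:length}
Almost surely every zero of $X_j$ is a sign change. Given $\F_j$, the expected number of zeros in a Borel set $J$ is $\frac1\pi\int_J|u_j'|$. Moreover, $\E\len(u_j)=\pi\E Z_j=\pi(1-2^{-n})^{j-1}$.
\end{lemma}
\begin{proof}
The curve $y_j$ is piecewise affine, so $u_j$ consists of finitely many great-circle arcs. A Gaussian hyperplane almost surely misses their endpoints, and it crosses an arc of length $\theta\le\pi$ with probability $\theta/\pi$. This proves the first two claims.

For a sequence $D=(D_1,\dots,D_{j-1})$ of diagonal $0/1$ matrices, define $y_i^D$ and $u_i^D$ by replacing $h$ with $D_k$ in each layer $k$. Fix $x$. Almost surely no entry of any $G_iy_i^D(x)$ vanishes. Exactly one $D$ is then consistent with the signs of these entries, and for that $D$ we have $u_j=u_j^D$ near $x$.

Take diagonal sign matrices $O_1,\dots,O_{j-1}$, put $O_0:=I$, and replace $G_i$ by $O_iG_i(O_{i-1}\oplus1)$. This preserves the joint law of the matrices. For fixed $D$, it leaves $|(u_j^D)'(x)|$ unchanged and multiplies $G_iy_i^D(x)$ by $O_i$. Exactly one choice of signs makes $D$ consistent, so
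\[
\E|u_j'(x)|=2^{-n(j-1)}\sum_D\E|(u_j^D)'(x)|.
\]
Now integrate over $x$. The affine map $y_j^D$ is constant if some $D_i=0$. Otherwise it is almost surely a line missing the origin, and $u_j^D$ has length $\pi$.
\end{proof}

Let $\Pi_k$ be the product of the first $k$ terms of a sequence of independent copies of $M$, and let $\Sigma_k:=\Pi_0+\dots+\Pi_{k-1}$. By \eqref{eq:S}, $S_\ell(0)$ has the law of $\Sigma_\ell$. The log-normal behavior of $\Pi_k$ is known \cite{HN}. Appendix~\ref{app:products} derives the following forms of it.

\begin{lemma}\label{lem:products}
For all $p\ge1$, $k\ge1$ and $t>0$:
\begin{enumerate}[(a)]
\item $\Pr(\Pi_k<t)\le t^p\exp(C_pk/n)+k\exp(-cn)$, and $\E\Sigma_k^{-p}\le C_p\min(k,n)^{-p}$.
\item $\E\big(\frac1n\sum_{i\ge k}\Pi_i\big)^{1/2}\le C\exp(-ck/n)$.
\item $\E\Pi_k=1$ and $\E\Pi_k^2=(1+5/n)^k$, so $\Pi_k\to1$ and $\Sigma_k/k\to1$ in $L^2$ when $k/n\to0$. If $n\to\infty$ and $k/n\to\alpha\in(0,\infty]$, then $\Sigma_k/n\to A_\alpha$ in law.
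\end{enumerate}
\end{lemma}

\subsection{Two inputs}

We may assume that $\lambda$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $C_p\lambda^{-p}$ for every $p$, uniformly in all other parameters. Set
\[
\delta:=\lambda^{-0.499},\qquad r:=\delta^{7/10},\qquad m:=\lceil\delta^{-4/5}\rceil,\qquad k_0:=\lceil\lambda^{0.999}\rceil,
\]
\[
w:=\min\big(\ell-1,\lfloor n\sqrt{\log\lambda}\rfloor\big),\qquad \ell_0:=\ell-w,\qquad \ell_1:=\ell_0+2k_0.
\]
Then $\lambda-1\le w\le\lambda\sqrt{\log\lambda}$, $m\le k_0$ and $\ell_1\le\ell-2m$. The next lemma describes one layer and is proved in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
Let $u,v$ be fixed unit vectors with heights $a,b\in(0,\delta]$, distance $d$ and angle $\theta$. Apply a copy $F$ of $F_1$ and normalize, marking the new quantities by $+$. Let $M(u),M(v)$ be the multipliers in \eqref{eq:S}. Then w.o.p.:
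\begin{enumerate}[(i)]
\item $|M(u)-1|\le\delta$, $|M(v)-1|\le\delta$ and $|M(u)-M(v)|\le\delta d$.
\item $a_+=a+O(\delta^2)$, $b_+=b+O(\delta^2)$ and $|a_+-b_+|\le(1+C\delta)|a-b|+C\delta^2d$.
\item $d_+^2=d^2-\phi(d)+(a-b)^2+O(\delta d^2)$, where $\phi(d):=\frac2\pi(\sin\theta-\theta\cos\theta)$ satisfies $0\le\phi(d)-(d/c_0)^3\le Cd^5$.
\item Suppose that $u\ne v$, and that $\tau\perp u$ and $\bar\tau\perp v$ are fixed unit vectors with $|\ip\tau e|,|\ip{\bar\tau}e|\le\delta$. Their normalized images under the derivative of $y\mapsto F(y)/|F(y)|$ have last coordinates changed by $O(\delta^2)$, and
\[
\ip{\tau_+}{v_+}=(1-\theta/\pi)\ip\tau v+O(\delta d),\qquad
\ip{\tau_+}{\bar\tau_+}=(1-\theta/\pi)\ip\tau{\bar\tau}+O(\delta+|\ip\tau v|).
\]
\end{enumerate}
\end{lemma}

The loss and the gain in (iii) balance at $d=c_0|a-b|^{2/3}$.

\begin{proposition}\label{prop:pair}
Let $x,\bar x$ be $\F_{\ell_0}$-measurable inputs. Put $d_j:=|u_j(x)-u_j(\bar x)|$ and $\Delta_j:=|a_j(x)-a_j(\bar x)|$. W.o.p., for all $\ell_1\le j\le\ell$, both heights are at most $\delta$ and
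\begin{equation}\label{eq:metric}
|d_j-c_0\Delta_j^{2/3}|\le r,\qquad\text{so that}\quad d_j\le2\delta^{2/3}.
\end{equation}
Also, w.o.p.,
\begin{equation}\label{eq:small}
\Delta_\ell\le C\big(d_\ell^{3/2}+\delta^{2/5}d_\ell\big).
\end{equation}
\end{proposition}
\begin{proof}
For $j\ge\ell_0+k_0$, \eqref{eq:S} bounds $S_j(x)$ below by a copy of $\Sigma_{k_0}$, and likewise for $\bar x$. Since $\delta^{-2}/k_0\le\lambda^{-0.001}$, Lemma~\ref{lem:products}(a) shows that w.o.p.\ both heights are at most $\delta$ from layer $\ell_0+k_0$ to layer $\ell$. Hence w.o.p.\ (i)--(iii) hold at each of these steps. The rest of the proof is deterministic.

Fix $j\ge\ell_1$ and put $q:=c_0\Delta_j^{2/3}\le c_0\delta^{2/3}$. For $j-m\le i<j$, (ii) gives $\Delta_i^2=\Delta_j^2+O(m\delta^3)$. Therefore
\[
d_{i+1}^2-d_i^2=(q/c_0)^3-\phi(d_i)+O(\delta d_i^2+\delta^{11/5}).
\]
Since $\delta=o(r)$ and $\delta^{11/5}=o(r^3)$, we obtain three implications.
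\begin{itemize}
\item If $d_i\ge q+r/2$, then $d_i^3-q^3\ge d_i^2r/2$, and so $d_{i+1}^2\le(1-cr)d_i^2$.
\item If $d_i\le q-r/2$, then $q^3-d_i^3\ge r^3/8$ and all errors are $O(\delta^{11/5})$, so $d_{i+1}^2\ge d_i^2+cr^3$.
\item If $d_i\le q+r$, then $|d_{i+1}^2-d_i^2|\le C\delta^2$, and so $|d_{i+1}-d_i|\le C\delta<r/2$.
\end{itemize}
Thus the sequence is at most $q+r$ after $O(r^{-1}\log(1/r))$ steps, and it stays so. After $O(q^2/r^3)=O(\delta^{-23/30})$ more steps it is also at least $q-r$, and it stays so. Both numbers are $o(m)$, which proves \eqref{eq:metric}.

For \eqref{eq:small} we may assume $d_\ell>0$, since $\Delta_\ell\le d_\ell$. For $\ell-m\le i<\ell$, (iii) and \eqref{eq:metric} give $1/d_{i+1}\le(1+C\delta)/d_i+C$. As $m\delta\to0$, it follows that $1/d_\ell\le2/d_i+C(\ell-i)$. Hence $d_i\le4d_\ell$ during the last $m':=\min(m,\lfloor c/d_\ell\rfloor)\ge1$ steps. Summing (iii) over these steps gives
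\[
\sum_i\Delta_i^2\le d_\ell^2+Cm'(d_\ell^3+\delta d_\ell^2)\le Cd_\ell^2.
\]
So one of them has $\Delta_i\le Cd_\ell/\sqrt{m'}$. By (ii), $\Delta_\ell\le2\Delta_i+Cm\delta^2d_\ell$, which gives \eqref{eq:small}.
\end{proof}

\subsection{All inputs}

\begin{lemma}\label{lem:net}
There is an $\F_{\ell_0}$-measurable set $\mathcal X\ni0$ of at most $\lambda^{10}$ inputs such that, with probability $1-O(1/\lambda)$, every $x\in\R$ has some $\hat x\in\mathcal X$ with $|u_\ell(x)-u_\ell(\hat x)|\le1/\lambda$ and $|X_\ell(x)-X_\ell(\hat x)|\le1/\lambda$.
\end{lemma}
\begin{proof}
Parametrize the curve $u_{\ell_0}$ by arclength. By Lemma~\ref{lem:length}, its length is at most $\lambda$ with probability at least $1-\pi/\lambda$. In that case choose $\mathcal X\ni0$ to be $\lambda^{-8}$-dense in arclength. Otherwise put $\mathcal X:=\{0\}$.

Let $\gamma$ be the image of this parametrized curve under $F_{\ell-1}\circ\dots\circ F_{\ell_0}$, so that $u_\ell=\gamma/|\gamma|$ at corresponding points. For fixed $y\ne0$ and $z$, the symmetry $G_j\mapsto-G_j$ gives $\E|F_j'(y)z|^2=|z|^2+\ip ze^2$. The last coordinate is preserved, so
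\[
\E\int\big(|\gamma'|^2+\ip g{\gamma'}^2\big)\le2\pi(1+w)\le\lambda^2.
\]
With probability at least $1-1/\lambda$ the integral is at most $\lambda^3$. By Cauchy--Schwarz, $\gamma$ and $\ip g\gamma$ then change by at most $\lambda^{-5/2}$ between any input and its nearest point of $\mathcal X$.

At each $\hat x\in\mathcal X$ we have $|\gamma|^2\ge\prod_{j=\ell_0}^{\ell-1}M_j(\hat x)$. This product is at least $1/\lambda$ w.o.p., by Lemma~\ref{lem:products}(a) and $w/n\le\sqrt{\log\lambda}$. Also $|X_\ell(\hat x)|\le\log\lambda$ w.o.p. After division by $|\gamma|$, both required differences are $O(\lambda^{-2}\log\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
We drop the index $\ell$. W.o.p., all points of $\mathcal X$ have height at most $\delta$ and all pairs satisfy \eqref{eq:metric} at layer $\ell$. This event lies in $\F_\ell$. Off it, take $B$ independent of everything else. On it, condition on $\F_\ell$ and put
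\[
H(x):=X(x)-\ip{u(x)}{u(0)}\,\xi,\qquad H^*(x):=c_0\big(B(a(x))-B(a(0))\big),
\]
with $B$ still to be coupled. The Gaussian process $H$ is independent of $\xi$, and $H(0)=H^*(0)=0$. On $\mathcal X$ we have $\ip{u(x)}{u(0)}=1-O(\delta^{4/3})$. Hence, by \eqref{eq:metric},
\[
\Var\big(H(x)-H(\bar x)\big)=\Var\big(H^*(x)-H^*(\bar x)\big)+O(r\delta^{2/3})\qquad(x,\bar x\in\mathcal X).
\]

Split $[0,\delta]$ into $k:=\lceil\delta^{-1/70}\rceil$ equal bins. From each bin that contains the height of a point of $\mathcal X$, choose one such point as an \emph{anchor}. Let $K,K^*$ be the covariance matrices of $H,H^*$ at the anchors. By polarization, their entries differ by $O(r\delta^{2/3})$. The operator-norm inequality for square roots \cite[Thm.~X.1.1]{Bh} gives
\[
\|K^{1/2}-(K^*)^{1/2}\|\le\|K-K^*\|^{1/2}\le C(kr\delta^{2/3})^{1/2}\le C\varepsilon_0,\qquad \varepsilon_0:=\delta^{71/105}.
\]
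Using extra randomness if $K$ is singular, write the anchor values of $H$ as $K^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $\xi$. Sample $B$ conditionally on the anchor values of $H^*$ being $(K^*)^{1/2}\zeta$. The conditional law of $(B,\xi)$ given $\F_\ell$ is always the same product law, which proves the independence claim.

Note that $(\delta/k)^{2/3}\le\varepsilon_0$ and $r\le\varepsilon_0$. By Gaussian tails and a union bound, w.o.p.\ all of the following are $O(\varepsilon_0\log\lambda)$:
\begin{itemize}
\item $|H-H^*|$ at the anchors, and $|X-\xi-H|$ on $\mathcal X$;
\item the change in $H$ between a point of $\mathcal X$ and the anchor of its bin, by \eqref{eq:metric};
\item $|B(s)-B(t)|$ for $s,t\in[0,2\delta]$ with $|s-t|\le2\delta/k$.
\end{itemize}
The last item uses scaling, stationary increments and the Gaussian tail of $\max|B|$ on $O(k)$ intervals. Since $1/\lambda\le\delta/k$, Lemma~\ref{lem:net} extends the approximation to all $x$. Finally, $\varepsilon_0\le\lambda^{-0.337}$, so $C\varepsilon_0\log\lambda\le\lambda^{-1/3-1/300}$ for large $\lambda$.
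\end{proof}

\subsection{The probability of a breakpoint}

\begin{lemma}\label{lem:range}
If $\ell,n\to\infty$ and $\ell=o(2^n)$, then $\E\big|(\osc a_\ell)^{2/3}-S_\ell(0)^{-1/3}\big|=o(\lambda^{-1/3})$.
\end{lemma}
\begin{proof}
Fix $x\in\mathcal X$. For $\ell_1\le j<\ell$, let $\zeta_j:=\log(M_j(x)/M_j(0))$ if this is defined and at most $\delta^{3/2}$ in absolute value, and let $\zeta_j:=0$ otherwise. By Lemma~\ref{lem:layer}(i) and \eqref{eq:metric}, w.o.p.\ the first case always applies. A reflection exchanges $u_j(x)$ and $u_j(0)$, so $\zeta_j$ is symmetric given $\F_j$. Since $w\delta^3\le\lambda^{-0.49}$, Azuma's inequality shows that w.o.p.\ $|\sum_{j=i}^{\ell-1}\zeta_j|\le\lambda^{-1/5}$ for every $i\ge\ell_1$. By \eqref{eq:S}, w.o.p., for all $x\in\mathcal X$,
\[
S_\ell(x)\ge\sum_{i=\ell_1}^{\ell}\prod_{j=i}^{\ell-1}M_j(x)\ge\exp(-\lambda^{-1/5})\,\tilde S,\qquad
\tilde S:=\sum_{i=\ell_1}^{\ell}\prod_{j=i}^{\ell-1}M_j(0).
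\]
With Lemma~\ref{lem:net} and $a_\ell\le1$, this gives $\E\sup a_\ell^{2/3}\le(1+o(1))\E\tilde S^{-1/3}+O(\lambda^{-2/3})$.

The difference $S_\ell(0)-\tilde S$ is the same sum over $1\le i<\ell_1$. The terms with $i\ge\ell_0$ have total mean $2k_0=o(\lambda)$. Terms with $i<\ell_0$ occur only when $\lambda=n$ and $w=\lfloor n\sqrt{\log n}\rfloor$, and then Lemma~\ref{lem:products}(b) applies. Hence $(S_\ell(0)-\tilde S)/\lambda\to0$ in probability. All moments of $\lambda/\tilde S$ are bounded by Lemma~\ref{lem:products}(a), so $\E\tilde S^{-1/3}=\E S_\ell(0)^{-1/3}+o(\lambda^{-1/3})$. Since $\sup a_\ell^{2/3}\ge S_\ell(0)^{-1/3}$, the claim holds with $\sup$ in place of $\osc$.

As $x\to+\infty$, $y_\ell(x)/x$ converges to the image of $(\sqrt2/\sigma_b,0,\dots,0)$ under $F_{\ell-1}\circ\dots\circ F_1$. This image is nonzero with probability $(1-2^{-n})^{\ell-1}\to1$, and then $\inf a_\ell=0$. The complementary event contributes $o(\lambda^{-1/3})$, because $(\lambda/S_\ell(0))^{1/3}$ is bounded in $L^2$.
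\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Let $I$ be the range of $-H^*$ over $\R$. It is an interval containing $0$ and is independent of $\xi$. On the event of Theorem~\ref{thm:fbm}, the events $\{Z_\ell>0\}$ and $\{\xi\in I\}$ agree unless $\xi$ is within $\lambda^{-1/3-1/300}$ of an endpoint of $I$. So they differ with probability $o(\lambda^{-1/3})$. Next,
\[
\Pr(\xi\in I\mid B,\F_\ell)=|I|/\sqrt{2\pi}+O(|I|^3).
\]
Given $\F_\ell$, the length $|I|$ has the law of $c_0(\osc a_\ell)^{2/3}(\max B-\min B)$. By Proposition~\ref{prop:pair} and Lemma~\ref{lem:net}, $\E|I|^3\le C\,\E\sup a_\ell^2=O(\delta^2)$. Writing $p_\ell:=\Pr(Z_\ell>0\mid\F_\ell)$, Lemma~\ref{lem:range} now yields
\begin{equation}\label{eq:p}
\E\big|p_\ell-\kappa S_\ell(0)^{-1/3}\big|=o(\lambda^{-1/3}).
\end{equation}
The three formulas follow from Lemma~\ref{lem:products}(c) and (F2), with uniform integrability supplied by Lemma~\ref{lem:products}(a). Lemma~\ref{lem:length} gives $\E Z_\ell\to1$. The variance bound follows from $\E Z_\ell^2\ge(\E Z_\ell)^2/\Pr(Z_\ell>0)$.
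\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
Given $\F_\ell$, the number of unstable neurons in layer $\ell$ is binomial with parameters $n$ and $p_\ell$. Its mean deviation from $np_\ell$ is at most $\sqrt n=o(n\lambda^{-1/3})$. Estimate \eqref{eq:p} holds along every admissible sequence, hence uniformly for $\sqrt L\le\ell\le L$. The first $\sqrt L$ layers are negligible. Thus
\[
\E\Big|U(T)/n-\kappa\sum_{\ell\le L}S_\ell(0)^{-1/3}\Big|=o\big(L\min(L,n)^{-1/3}\big).
\]
By passing to subsequences, it suffices to treat three cases.

If $L/n\to0$, Lemma~\ref{lem:products}(a),(c) give $\E|S_\ell(0)^{-1/3}-\ell^{-1/3}|=o(\ell^{-1/3})$ uniformly, and $\sum_{\ell\le L}\ell^{-1/3}\sim\frac32L^{2/3}$.

If $L/n$ has a finite positive limit, the sum has mean $O(L^{2/3})$. By Jensen's inequality it is at least $L(L^{-1}\sum_\ell S_\ell(0))^{-1/3}$, and $\E S_\ell(0)=\ell$. Markov's inequality gives both bounds in probability.

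If $L/n\to\infty$, Theorem~\ref{thm:prob} identifies the limit of the mean. For concentration, fix an integer $k$. For $\ell\ge kn$, keep only the terms $i>\ell-kn$ of $S_\ell(0)=\sum_{i\le\ell}\prod_{j=i}^{\ell-1}M_j(0)$. By Lemma~\ref{lem:products}(a),(b), the resulting change in $(n/S_\ell(0))^{1/3}$ tends to $0$ in $L^1$ as $k\to\infty$, uniformly in $n$ and $\ell$. The modified variables are $kn$-dependent and bounded in $L^2$, so their average has variance $O(kn/L)$. The layers $\ell<kn$ contribute $O(kn/L)$ to the mean of the average. Let $L/n\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{The number of breakpoints}

Now let $\ell\to\infty$ with $\ell=o(n)$, so that $\lambda=\ell$ and $\ell_0=1$. Parametrize inputs by $x=\sigma_b\sqrt{\ell/2}\tan\omega$ with $|\omega|<\pi/2$. Primes denote derivatives in $\omega$, and an omitted layer index is $\ell$. Put
\[
\beta:=c_0\ell^{-1/3},\qquad t:=\sqrt\ell\,a,\qquad \tau:=u'/|u'|.
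\]
Fix a compact interval $J$ inside $(0,\pi/2)$ or $(-\pi/2,0)$. Constants may depend on $J$, and $Z(J)$ denotes the number of zeros of $X$ in $J$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[(a)]
\item For fixed $\omega$, we have $t\to\cos\omega$, $t'\to-\sin\omega$ and $|u'|\to1$ in probability. Moreover, $\E\int_{-\pi/2}^{\pi/2}\big||u'|-1\big|\to0$ and $\E\int_J|t'+\sin\omega|\to0$.
\item For fixed distinct $\omega,\bar\omega\in J$, put $\rho:=|\cos\omega-\cos\bar\omega|^{2/3}$. Then, in probability,
\[
|u(\omega)-u(\bar\omega)|/\beta\to\rho,\qquad \ip{\tau(\omega)}{u(\bar\omega)}/\beta\to0,\qquad \ip{\tau(\omega)}{\tau(\bar\omega)}\to0.
\]
\item Cut $J$ into $\ell^3$ equal cells. Then $Z(J)$ minus the number of cells containing a zero tends to $0$ in mean.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $s\in\R$, the vectors $z_j:=y_j+sy_j'$ satisfy $z_{j+1}=F_j'(y_j)z_j$. For a Gaussian row $g$, the symmetry $g\mapsto-g$ makes $\mathbf 1\{\ip g{y_j}>0\}$ independent of $\ip g{z_j}^2$, given $\F_j$. Hence $|z_j|^2$ obeys \eqref{eq:S} with independent copies of $M$ as multipliers. By Lemma~\ref{lem:products}(c),
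\[
|z_\ell|^2/\ell\to1+(\tan\omega+s\sec^2\omega)^2.
\]
So the Gram matrix of $y/\sqrt\ell$ and $y'/\sqrt\ell$ converges to that of $(\tan\omega,1)$ and $(\sec^2\omega,0)$. This gives the three pointwise limits. They hold equally at layer $\ell-2m$. In the same way, $|y_j'|^2$ has the law of $|y_1'|^2\Pi_{j-1}$, so
\begin{equation}\label{eq:deriv}
\E|y_j'|^2=|y_1'|^2,\qquad \E|y_j'|^4\le C\ell^2\qquad(j\le\ell,\ \omega\in J).
\end{equation}
The first integral tends to $0$ because $\E\int(1-|u'|)_+\to0$ and $\E\int|u'|\le\pi$. The second tends to $0$ because $|t'|\le\sqrt\ell\,|y'|/S$ is bounded in $L^2$, by \eqref{eq:deriv} and Lemma~\ref{lem:products}(a).

(b) We have $m\delta^2=o(\ell^{-1/2})$ and $r=o(\beta)$. By (a), Lemma~\ref{lem:layer}(ii) and \eqref{eq:metric}, $d_j/\beta\to\rho$ in probability, uniformly for $\ell-2m\le j\le\ell$. At layer $\ell-2m$, the last coordinates of the two unit tangents are $O(\ell^{-1/2})=o(\delta)$ in probability, by (a). Thus, with probability tending to one, Lemma~\ref{lem:layer}(iv) applies at each of the last $2m$ steps. Since $m\beta$ is a positive power of $\ell$, its first recursion makes $\ip{\tau(\omega)}{u(\bar\omega)}=O(\delta)$ from layer $\ell-m$ on. Its second recursion then makes $\ip{\tau(\omega)}{\tau(\bar\omega)}=O(\delta/\beta)$ at layer $\ell$. Here the constants depend on $\rho$, and $\delta=o(\beta)$.

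(c) Let $\eta$ be the cell length, and let $\nabla y_j$ be the increment of $y_j$ over a cell. For vectors $y,z$ with last coordinate $1$ whose normalizations are at distance $d$, (F1) gives
\[
\E|F_j(y)-F_j(z)|^2=|y-z|^2-|y||z|\phi(d)\ge|y-z|^2-C|y-z|^3,
\]
since $|y||z|d^2\le|y-z|^2$ and $|y||z|\ge1$. By \eqref{eq:deriv}, $\E|\nabla y_\ell|^2\ge|\nabla y_1|^2-C\ell^{5/2}\eta^3$. Let $\hat y_j$ be the linear interpolant of $y_j$ on the cells. Using \eqref{eq:deriv} again,
\[
\E\int_J|y_\ell'-\hat y_\ell'|^2=\E\int_J|y_\ell'|^2-\sum_{\text{cells}}\frac{\E|\nabla y_\ell|^2}{\eta}
\le\int_J|y_1'-\hat y_1'|^2+C\ell^{5/2}\eta\to0.
\]
By (a), the speed of $\hat y_\ell/|\hat y_\ell|$ therefore tends to $1$ in measure, and its expected length is at least $|J|-o(1)$. As in Lemma~\ref{lem:length}, the expected number of cells whose endpoints have opposite signs is then at least $|J|/\pi-o(1)$. On the other hand, $\E Z(J)\to|J|/\pi$ by (a).
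\end{proof}

We now compare the zero count with a smoothed occupation density in $L^2$. This is a classical route from crossings to local times; see \cite{AF}.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: a regular set.} Let $\mu:=\min_J|\sin\omega|$. Let $J_0$ consist of those $\omega\in J$ at which $0<|u'|\le2$ and the uncentered maximal function of $\mathbf 1_J\,(t'+\sin)$ is at most $\mu/2$. This set is determined by $\F_\ell$. Lemma~\ref{lem:local}(a) and the Hardy--Littlewood inequality give $\E|J\setminus J_0|\to0$, and hence $\E Z(J\setminus J_0)\to0$. By construction,
\begin{equation}\label{eq:sep}
|a(\omega)-a(\bar\omega)|\ge c\,\ell^{-1/2}|\omega-\bar\omega|\qquad(\omega,\bar\omega\in J_0).
\end{equation}
Let $\tilde Z$ count the cells that contain a zero in $J_0$. By Lemma~\ref{lem:local}(c), $\E[Z(J)-\tilde Z]\to0$.

\emph{Step 2: the second moment.} Fix $\varepsilon>0$, let $\varphi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2)$, and put
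\[
Y:=\sqrt{2/\pi}\int_{J_0}\varphi_\varepsilon(X/\beta)\,|u'|\,d\omega\le C/\varepsilon.
\]
The square $\tilde Z^2$ is at most $Z(J_0)$ plus the number of ordered pairs of zeros in $J_0$ that lie in different cells. Also $\E[\tilde ZY]=\E[Z(J_0)Y]-o(1)$. Given $\F_\ell$, the process $X$ is Gaussian and piecewise smooth, and its values at two distinct points of $J_0$ are nondegenerate by \eqref{eq:sep}. The Kac--Rice formulas give
\[
\beta^{-1}\E(\beta\tilde Z-Y)^2\le\E\iint_{J_0^2}(K_1-2K_2+K_3)\,|u'(\omega)||u'(\bar\omega)|\,d\omega\,d\bar\omega+o(1).
\]
Here, with bars denoting values at $\bar\omega$, with $\theta$ the angle between $u$ and $\bar u$, and with $\E_g$ the expectation over $g$ alone,
\begin{align*}
K_1&:=\mathbf 1\{\text{different cells}\}\,\frac{\beta}{2\pi\sin\theta}\,\E_g\big[|\ip g\tau\ip g{\bar\tau}|\ \big|\ X=\bar X=0\big],\\
K_2&:=\frac1\pi\,\E_g\big[|\ip g\tau|\,\varphi_\varepsilon(\bar X/\beta)\ \big|\ X=0\big],\\
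K_3&:=\frac2{\pi\beta}\,\E_g\big[\varphi_\varepsilon(X/\beta)\varphi_\varepsilon(\bar X/\beta)\big]=\frac{\beta}{\pi^2\sqrt{(1+\varepsilon^2\beta^2)^2-\cos^2\theta}}.
\end{align*}
By Lemma~\ref{lem:local}(b), $\theta/\beta\to\rho$, and $\tau,\bar\tau$ become orthogonal to each other and to the plane of $u,\bar u$. Hence $\pi^2K_1$, $\pi^2K_2$ and $\pi^2K_3$ converge in probability to $\rho^{-1}$, $(\rho^2+\varepsilon^2)^{-1/2}$ and $(\rho^2+2\varepsilon^2)^{-1/2}$, respectively.

We have $K_2,K_3\le C/\varepsilon$. Since $u,\bar u$ have nonnegative coordinates, $K_1\le C\beta/|u-\bar u|$. Let $\mathcal B$ be the event that \eqref{eq:small} fails for $(\omega,\bar\omega)$. Use \eqref{eq:small} off $\mathcal B$, and use $|u-\bar u|\ge|a-\bar a|$ on $\mathcal B$. With \eqref{eq:sep}, this gives on $J_0^2$
\[
K_1\le C|\omega-\bar\omega|^{-2/3}+C\ell^{1/6}(\delta^{2/5}+\mathbf 1_{\mathcal B})\,|\omega-\bar\omega|^{-1}.
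\]
The first term is integrable. The expected integral of the second over pairs in different cells is $O(\ell^{1/6}\delta^{2/5}\log\ell)=o(1)$. Dominated convergence therefore yields
\[
\limsup\beta^{-1}\E(\beta\tilde Z-Y)^2\le\psi(\varepsilon):=\frac1{\pi^2}\iint_{J^2}\Big(\frac1\rho-\frac2{\sqrt{\rho^2+\varepsilon^2}}+\frac1{\sqrt{\rho^2+2\varepsilon^2}}\Big).
\]
As $1/\rho$ is integrable, $\psi(\varepsilon)\to0$ when $\varepsilon\to0$.

The positive part of $\beta\tilde Z-Y$ vanishes unless $Z_\ell>0$, which has probability $O(\beta)$ by Theorem~\ref{thm:prob}. Both $\E\tilde Z$ and $\E Y/\beta$ tend to $|J|/\pi$. Using $|z|=2z_+-z$ and Cauchy--Schwarz, we conclude that
\begin{equation}\label{eq:L1}
\limsup\E|Z(J)-Y/\beta|\le C\sqrt{\psi(\varepsilon)}.
\end{equation}

\emph{Step 3: the local time.} Take $B$ from Theorem~\ref{thm:fbm}. The process $\tilde B(s):=\ell^{1/3}B(s/\sqrt\ell)$ has the law of $B$. Outside an event of probability $O(1/\ell)=o(\beta)$,
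\[
X(\omega)/\beta=\xi/\beta+\tilde B(t(\omega))-\tilde B(t(0))+O(\ell^{-1/300}).
\]
The variable $\xi/\beta$ is independent of $(\tilde B,\F_\ell)$ and has density at most $\beta$. We make three changes in $Y$, each of which costs $o(\beta)$ in $L^1$.
\begin{itemize}
\item Replace the weight $\mathbf 1_{J_0}|u'|$ by $\mathbf 1_J$. This uses Lemma~\ref{lem:local}(a) and $\E_g\varphi_\varepsilon(X/\beta)\le\beta$.
\item Drop the term $O(\ell^{-1/300})$. This uses $\int\sup_{|s|\le\eta}|\varphi_\varepsilon(v+s)-\varphi_\varepsilon(v)|\,dv\to0$ as $\eta\to0$.
\item Replace $t(\omega),t(0)$ by $\cos\omega,1$. This is a shift $s$ that is independent of $\xi$ and tends to $0$ in probability, and $\|\varphi_\varepsilon(\cdot+s)-\varphi_\varepsilon\|_1\le\min(2,|s|/\varepsilon)$.
\end{itemize}
The result is $\sqrt{2/\pi}\,(\varphi_\varepsilon*\Lambda_J)(V)$, where $V:=\tilde B(1)-\xi/\beta$ and $\Lambda_J$ is the occupation density of $\tilde B\circ\cos$ on $J$. Removing the convolution costs at most $\beta\,\E\|\varphi_\varepsilon*\Lambda_J-\Lambda_J\|_1$. This expectation does not depend on $\ell$ and tends to $0$ with $\varepsilon$. So \eqref{eq:L1} gives $\E|Z(J)-\beta^{-1}\sqrt{2/\pi}\,\Lambda_J(V)|\to0$.

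Apply this to $J$ and $-J$, and let their union exhaust $(-\pi/2,\pi/2)\setminus\{0\}$. For both terms, the omitted parameters contribute at most their total length, plus $o(1)$, to the mean. Thus, with $\Lambda$ built from $\tilde B$,
\[
\E\big|Z_\ell-\beta^{-1}\sqrt{2/\pi}\,\Lambda(V)\big|\to0.
\]
Given $\tilde B$, the density of $V$ divided by $\beta$ is at most $1/\sqrt{2\pi}$ and tends to this value pointwise. Hence, for bounded Lipschitz $f$ with $f(0)=0$,
\[
\beta^{-1}\E f(\beta Z_\ell)\to\frac1{\sqrt{2\pi}}\,\E\int_{\min B}^{\max B}f\big(\sqrt{2/\pi}\,\Lambda(v)\big)\,dv.
\]
By Theorem~\ref{thm:prob}, $\beta^{-1}\Pr(Z_\ell>0)\to\E[\max B-\min B]/\sqrt{2\pi}$. Dividing and rescaling by $c_0$ proves the theorem for such $f$. It is trivial for constant $f$, and bounded Lipschitz functions determine weak convergence.
\end{proof}

\section{Conclusion}

The rule of one breakpoint per neuron holds in mean at all depths $o(2^n)$, but it does not describe a typical deep neuron. The breakpoints come from a fraction of order $\min(\ell,n)^{-1/3}$ of each layer, and this fraction determines how far a network can be reduced without error.

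Some questions remain. The conditional law is proved only for $\ell=o(n)$, and we have not decided whether its limit has an atom at zero. The exponent $1/300$ is not optimized. Like the main theorem of \cite{KJK}, our counts are over the whole real line; we do not treat fixed bounded domains or higher input dimension.

\begin{thebibliography}{99}
\bibitem{HR} B.~Hanin and D.~Rolnick, ``Complexity of linear regions in deep networks,'' \emph{ICML}, 2019.
\bibitem{KJK} J.~Kogan, H.~Jananthan, and J.~Kepner, ``Complexity of one-dimensional ReLU DNNs,'' arXiv:2512.08091, 2025.
\bibitem{KSR} A.~Kumar, T.~Serra, and S.~Ramalingam, ``Equivalent and approximate transformations of deep neural networks,'' arXiv:1905.11428, 2019.
\bibitem{OH} R.~\"Ozkan and C.~Hirsch, ``Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas,'' arXiv:2609.32695, 2026.
\bibitem{St} I.~Steinwart, ``A sober look at neural network initializations,'' arXiv:1903.11482, 2019.
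\bibitem{SK} Y.~Shin and G.~E. Karniadakis, ``Trainability of ReLU networks and data-dependent initialization,'' arXiv:1907.09696, 2019.
\bibitem{RR} B.~Rister and D.~L. Rubin, ``Probabilistic bounds on neuron death in deep rectifier networks,'' arXiv:2007.06192, 2020.
\bibitem{HDR} S.~Hayou, A.~Doucet, and J.~Rousseau, ``On the impact of the activation function on deep neural networks training,'' \emph{ICML}, 2019.
\bibitem{MP} S.~Matzberger and J.~Prochno, ``The information cost of depth in random ReLU networks,'' arXiv:2612.30696, 2026.
\bibitem{MFBV} P.~Marion, A.~Fermanian, G.~Biau, and J.-P. Vert, ``Scaling ResNets in the large-depth regime,'' arXiv:2206.06929, 2022.
\bibitem{BNP} F.~Benning, I.~Nourdin, and G.~Peccati, ``Correlated initialization of deep residual networks,'' arXiv:2609.03589, 2026.
\bibitem{AW} J.-M. Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
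\bibitem{CS} Y.~Cho and L.~K. Saul, ``Kernel methods for deep learning,'' \emph{NIPS}, 2009.
\bibitem{HV} P.~Hand and V.~Voroninski, ``Global guarantees for enforcing deep generative priors by empirical risk,'' \emph{COLT}, 2018.
\bibitem{Du} D.~Dufresne, ``The distribution of a perpetuity, with applications to risk theory and pension funding,'' \emph{Scand. Actuar. J.}, 1990.
\bibitem{GH} D.~Geman and J.~Horowitz, ``Occupation densities,'' \emph{Ann. Probab.}, vol.~8, 1980.
\bibitem{EK} A.~Edelman and E.~Kostlan, ``How many zeros of a random polynomial are real?'' \emph{Bull. Amer. Math. Soc.}, vol.~32, 1995.
\bibitem{HN} B.~Hanin and M.~Nica, ``Products of many large random matrices and gradients in deep neural networks,'' \emph{Comm. Math. Phys.}, vol.~376, 2020.
\bibitem{Bh} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{AF} J.-M. Aza\"is and D.~Florens-Zmirou, ``Approximation du temps local des processus gaussiens stationnaires par r\'egularisation des trajectoires,'' \emph{Probab. Theory Related Fields}, vol.~76, 1987.
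\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

Suppose that at some input no neuron of layer $j$ is positive. Either this happens at $0$, which has probability $2^{-n}$, or the closed set of such inputs has a boundary point. At that point one neuron vanishes and the other $n-1$ are nonpositive. Given $\F_j$ and the row of one neuron, each of its zeros has this property with probability $2^{1-n}$. By Lemma~\ref{lem:length}, the total probability is at most $(2n+1)2^{-n}$. We may therefore assume that every hidden layer has a positive neuron at every input.

A \emph{path} chooses one neuron in each hidden layer. Its monomial is the product of the weights along it from input to output, as in \cite{OH}. Almost surely, distinct sets of paths have distinct sums of monomials. For all but finitely many $x$, $\Phi'(x)$ is the sum over the set $P(x)$ of paths whose neurons are all positive. In a reduction, call a neuron \emph{open} if it is linearized or positive. The derivative of the reduction is the sum over the set $\tilde P(x)$ of paths with no zeroed weight and all neurons open. For an exact reduction, $\tilde P(x)=P(x)$ for all but finitely many $x$.

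Let the neuron $v$ change sign at $x_0$. Take a path $p'$ whose neurons are all positive at $x_0$, and reroute it through $v$ to get a path $p$. Choose nonexceptional $x^+,x^-$ near $x_0$ at which $v$ is positive and negative, respectively. Since $p\in P(x^+)$, no weight of $p$ is zeroed. Since $p'\in P(x^-)$, every neuron of $p$ other than $v$ is open at $x^-$. If $v$ were linearized, we would have $p\in\tilde P(x^-)=P(x^-)$, which is false. \qed

\section{Proof of Lemma~\ref{lem:products}}\label{app:products}

The variable $M$ is an average of $n$ independent subexponential variables of mean $1$ and variance $5$. This gives the first two moments of $\Pi_k$, as well as $\E|M-1|^3=O(n^{-3/2})$ and $\Pr(M<1/2)\le\exp(-cn)$. Put $\bar M:=\max(M,1/2)$, and define $\bar\Pi_k,\bar\Sigma_k$ accordingly. Taylor expansion about $1$ gives
\[
\E\bar M^{-p}\le1+\frac{C_p}n,\qquad \E\log\bar M=-\frac5{2n}+O(n^{-3/2}),\qquad \Var\log\bar M=\frac5n+O(n^{-3/2}),
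\]
and $\E|\log\bar M|^3=O(n^{-3/2})$. Likewise $\E\sqrt M=1-\frac5{8n}+O(n^{-3/2})$. Since $\E\sqrt M<1$ for every $n$, it follows that $\E\sqrt M\le\exp(-c/n)$.

(a) The first bound is Markov's inequality for $\bar\Pi_k^{-p}$, together with a union bound. For the second, we may assume $k\le n$ by monotonicity. Convexity gives $(\bar\Sigma_k/k)^{-p}\le k^{-1}\sum_{i<k}\bar\Pi_i^{-p}$, which has mean at most $C_p$. The event $\Sigma_k\ne\bar\Sigma_k$ has probability at most $n\exp(-cn)\le C_pn^{-p}$, and on it we use $\Sigma_k\ge1$.

(b) Split the sum into blocks of $n$ terms. The block starting at $i$ is $\Pi_i$ times an independent variable of mean $n$. Its square root therefore has mean at most $\sqrt n\exp(-ci/n)$. Sum over the blocks, using subadditivity of the square root.

(c) By the invariance principle for triangular arrays, $\log\bar\Pi_{\lfloor nt\rfloor}$ converges in law to $\sqrt5W_t-\frac52t$, locally uniformly in $t$. With probability tending to one, the truncation changes none of the first $O(n)$ factors. This proves the claim for finite $\alpha$, and (b) extends it to $\alpha=\infty$. \qed

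\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Since $n\delta^2\ge\lambda^{0.002}$, Bernstein's inequality shows that an average of $n$ independent variables of subexponential norm $O(s)$ is w.o.p.\ within $\delta s$ of its mean. Write $F(u)=(f(u),a)$. As $h$ is $1$-Lipschitz, this applies to $M(u)$ and $M(v)$ with $s=1$, to $M(u)-M(v)$ with $s=d$, and to $|f(u)-f(v)|^2$ with $s=d^2$. The gain for differences of lengths is also used in \cite{MP}. The means are $1$, $0$ and, by (F1), $d^2-\phi(d)$. This proves (i). The bounds on $\phi$ follow from
\[
\phi(d)=\frac4\pi\int_0^ds\arcsin(s/2)\,ds.
\]

Since $|F(u)|^2=M(u)+a^2$ and $|a^2-b^2|\le2\delta d$, both $|F(u)|$ and $|F(v)|$ are $1+O(\delta)$, and they differ by $O(\delta d)$. Now (ii) follows from $a_+=a/|F(u)|$ and $b_+=b/|F(v)|$. Part (iii) follows from $|a-b|\le d$ and the identity
\[
|F(u)||F(v)|\,d_+^2=|f(u)-f(v)|^2+(a-b)^2-\big(|F(u)|-|F(v)|\big)^2.
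\]

For (iv), put $z:=F'(u)\tau$ and $\bar z:=F'(v)\bar\tau$. Note that $\ip\tau{Qv}=\ip\tau u=0$ and $\sin\theta\,|Q\tau|=|\ip\tau v|\le d$. By (F1) and Bernstein's inequality, w.o.p.
\begin{gather*}
|z|^2=1+O(\delta),\qquad \ip z{F(u)}=O(\delta),\qquad \ip z{F(v)-F(u)}=(1-\theta/\pi)\ip\tau v+O(\delta d),\\
\ip z{\bar z}=(1-\theta/\pi)\ip\tau{\bar\tau}+O(\delta+|\ip\tau v|),
\end{gather*}
and the first two estimates also hold for $\bar z$ and $F(v)$. The vector $\tau_+$ is the normalized component of $z$ orthogonal to $u_+$. So $\tau_+=(1+O(\delta))z+O(\delta)u_+$ with scalar error terms, and similarly for $\bar\tau_+$. This gives the claims on the last coordinates and on $\ip{\tau_+}{\bar\tau_+}$. The remaining claim follows from $\ip{\tau_+}{v_+}=\ip{\tau_+}{F(v)-F(u)}/|F(v)|$ and $|F(v)-F(u)|\le2d$. \qed

\end{document}
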